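# Eliciting Dynamic Beliefs with an Outside Option: A Short Proof of the Chambers–Lambert Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a risk-neutral Bayesian expert be given strict incentives to report what he believes, what he expects to learn, and later what he does learn, when only a final outcome is public? Chambers and Lambert proved that he can, for any finite horizon and any compact metrizable outcome space. It suffices to draw a finite nested menu of securities, with payoffs in a fixed interval, from any full-support distribution, and to exercise it according to his reports. We give a short, self-contained proof of this theorem. The original argument builds a lattice from differences of menu values and applies the Stone–Weierstrass theorem. We replace that construction with one derivative: the marginal value of a cash outside option is a joint distribution function, and these distribution functions identify the expert's beliefs.

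## 1 Introduction

A strictly proper scoring rule makes an expert's true probability assessment his only optimal report. When the expert learns over time, there is more to ask of him. He has a belief about the outcome, a belief about the belief he will hold tomorrow, and so on. None of his intermediate beliefs is ever verified, so he could distort a later report to make an earlier one look accurate.

Chambers and Lambert (2014, 2021) solve this problem with nested menus. Their protocol secretly draws a menu of menus of ... of securities. In each period it keeps the element that is best according to the expert's current report, and the last element kept is his payment. Their main theorem concerns a risk-neutral Bayesian expert, finitely many periods, and a compact metrizable outcome space. It says that *every* full-support distribution over finite menus with payoffs in a given interval makes the truth a strict best response, at every time and after any past reports.

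The difficulty is to show that two different beliefs assign different values to some finite menu. Menu values are convex in beliefs, so arbitrary test functions are not available. Chambers and Lambert manufacture them. They define sums of nested menus, pass to the linear span of the value functions, prove that this span is closed under maxima, and deduce from the Stone–Weierstrass theorem that it is dense.

Our proof reads the probabilities off the menu values directly. Suppose that tomorrow the expert may either buy one of $n$ menus, at prices $a_1,\dots,a_n$, or take a cash amount $c$. Let $Y_i$ be the value he will then attach to the $i$th menu. Today this opportunity is worth

$$
\mathsf E\max\{c,\;Y_1-a_1,\dots,Y_n-a_n\}.
$$

The right derivative of this expression at $c=0$ is $\Pr(Y_1\le a_1,\dots,Y_n\le a_n)$. Today's valuations thus determine the joint law of tomorrow's valuations. By induction, tomorrow's valuations determine tomorrow's belief. Hence today's valuations determine the law of tomorrow's belief, and that law is today's belief.

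The derivative formula is known. It is a form of the Williams–Daly–Zachary identity of discrete choice, and Falk and Stupfler (2017) use a multiplicative version to identify the law of a random vector. Our contribution is to observe that it can be iterated through nested menus, where it makes the approximation argument unnecessary. We also give elementary proofs of the continuity and measurability statements that the theorem requires. No result of Chambers and Lambert is assumed.

Section 2 illustrates the idea, and Section 3 sets out the model. Section 4 states and proves the theorem. Section 5 compares the proof with earlier work, and Section 6 concludes. Appendix A proves two routine lemmas. Appendix B shows why the theorem needs the expert's posteriors to be Bayesian.

## 2 A simple example: the marginal value of cash

An agronomist is asked whether there will be frost on Thursday ($x=1$) or not ($x=0$). On Wednesday he will hold a probability $s$ of frost. On Tuesday he will hold a distribution $r$ over $s$. On Monday he holds a distribution over $r$.

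Consider two menus to be exercised on Wednesday. The first, $m_1=\{x\}$, is a bet on frost. The second, $m_2=\{x,1-x\}$, lets him bet on either side. On Tuesday they are worth

$$
Y_1(r)=\int s\,\mathrm dr(s),\qquad Y_2(r)=\int\max\{s,1-s\}\,\mathrm dr(s).
$$

Here are four possible Tuesday beliefs.

| Belief | Distribution of $s$ | $Y_1$ | $Y_2$ |
|---|---|---|---|
| $r_A$ | $1/4$ or $3/4$, equally likely | $1/2$ | $3/4$ |
| $r_B$ | $1$ with probability $3/4$, otherwise $0$ | $3/4$ | $1$ |
| $r_C$ | $0$ or $1$, equally likely | $1/2$ | $1$ |
| $r_D$ | $3/4$ for sure | $3/4$ | $3/4$ |

Let the Monday belief $p$ be uniform on $\{r_A,r_B\}$, and let $q$ be uniform on $\{r_C,r_D\}$. Each $Y_i$ has the same distribution under $p$ as under $q$. So the right to buy one given menu $m_i$ on Tuesday does not distinguish $p$ from $q$, whatever its price.

Now offer a Tuesday choice among three alternatives: $m_1$ at price $1/2$, $m_2$ at price $3/4$, or a cash amount $c\in[0,1/4]$. On Monday this offer is worth $1/8+c/2$ under $p$ and $1/4$ under $q$. The slopes in $c$, namely $1/2$ and $0$, are the probabilities that $p$ and $q$ assign to the event $\{Y_1\le1/2,\ Y_2\le3/4\}$. Placing the alternatives side by side reveals their joint distribution. The general proof does the same with more alternatives.

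## 3 Model

The model is that of Chambers and Lambert (2014, Section 3). A risk-neutral expert reports at times $t=1,\dots,T$. At time $T+1$, an outcome in a compact metrizable space $\mathcal X$ becomes public.

For a compact metrizable space $K$, let $\mathcal C(K)$ be the continuous real functions with the sup-norm, and let $\Delta(K)$ be the Borel probability measures with the weak-* topology. Besides basic integration theory, we use the following textbook facts (Aliprantis and Border, 2006; Billingsley, 2012).

- $\mathcal C(K)$ is separable, and $\Delta(K)$ is compact metrizable.
- A member of $\Delta(K)$ is determined by the integrals of continuous functions. It is also determined by the probabilities of closed sets.
- The law of a sequence of real random variables is determined by its finite-dimensional distribution functions.

The space of *probability trees* at time $t$ is $\Theta_t$, where

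$$
\Theta_{T+1}=\mathcal X,\qquad \Theta_t=\Delta(\Theta_{t+1}).
$$

**Definition 1.** An *information structure* consists of a measurable state space $\Omega$, a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$, a random outcome $X:\Omega\to\mathcal X$, and posteriors $\mathsf P_t^\omega$. The posteriors are probability measures on $\Omega$ such that, for every event $E$, the map $\omega\mapsto\mathsf P_t^\omega(E)$ is $\mathcal F_t$-measurable and

$$
\mathsf P_t^\omega(E)=\mathbb 1_E(\omega)\ \text{ if }E\in\mathcal F_t,
\qquad
\mathsf P_t^\omega(E)=\int\mathsf P_{t+1}^{\omega'}(E)\,\mathrm d\mathsf P_t^\omega(\omega')\ \text{ if }t<T. \tag{1}
$$

We write $\mathsf E_t^\omega$ for expectation under $\mathsf P_t^\omega$. Condition (1) says that the expert is Bayesian: he is sure of what he has observed, and he obeys the law of iterated expectations. Chambers and Lambert (2014) interpret $\mathsf P_t^\omega$ as a conditional probability but do not list (1) in their definition. We spell it out because the theorem fails if either half is dropped (Appendix B).

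**Definition 2.** Let $p_{T+1}=X$. The *induced belief tree* $p_t(\omega)\in\Theta_t$ is the law of $p_{t+1}$ under $\mathsf P_t^\omega$.

By backward induction, $p_t$ is $\mathcal F_t$-measurable. Indeed, $\int g\,\mathrm dp_t(\omega)=\mathsf E_t^\omega\, g(p_{t+1})$ is $\mathcal F_t$-measurable for every $g\in\mathcal C(\Theta_{t+1})$, and countably many such integrals generate the topology of $\Theta_t$.

A *payoff rule* is a bounded measurable function $\Pi:\Theta_1\times\dots\times\Theta_T\times\mathcal X\to\mathbb R$. A *strategy* $f=(f_1,\dots,f_T)$ consists of $\mathcal F_t$-measurable reports $f_t:\Omega\to\Theta_t$. Its time-$t$ value in state $\omega$ is

$$
V_t^\omega(f)=\mathsf E_t^\omega\,\Pi(f_1,\dots,f_T,X).
$$

The strategy $f$ is *optimal at $(t,\omega)$* if $V_t^\omega(g_1,\dots,g_{t-1},f_t,\dots,f_T)\ge V_t^\omega(g)$ for every strategy $g$.

**Definition 3.** A payoff rule is *strategyproof* if, for every information structure, some strategy is optimal at all $(t,\omega)$, and any strategy $f$ that is optimal at a given $(t,\omega)$ satisfies $f_t(\omega)=p_t(\omega)$.

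In their seminar slides, Chambers and Lambert (n.d.) let the expert observe probability trees directly. This is the special case $\Omega=\Theta_1\times\dots\times\Theta_{T+1}$, with $X$ the last coordinate and $\mathcal F_t$ generated by the first $t$ coordinates. The posterior $\mathsf P_t^\omega$ fixes those coordinates and draws each later one from its predecessor, so (1) holds automatically.

## 4 Main result

### 4.1 The randomized menu protocols

A *security* is a member of $\mathcal M_{T+1}=\mathcal C(\mathcal X)$. For $t\le T$, a *time-$t$ menu* is a nonempty finite subset of $\mathcal M_{t+1}$. The set $\mathcal M_t$ of these menus carries the Hausdorff metric

$$
d(M,N)=\max\Big\{\max_{m\in M}\min_{n\in N}d(m,n),\ \max_{n\in N}\min_{m\in M}d(m,n)\Big\}.
$$

Each $\mathcal M_t$ is separable, because the finite subsets of a countable dense subset of $\mathcal M_{t+1}$ are dense in it.

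Each $M\in\mathcal M_t$ has a *value function* $\pi_M:\Theta_t\to\mathbb R$. For a security $S$, put $\pi_S=S$. For $t\le T$, $p\in\Theta_t$, $m\in\mathcal M_{t+1}$ and $M\in\mathcal M_t$, put

$$
\langle m,p\rangle=\int\pi_m\,\mathrm dp,\qquad \pi_M(p)=\max_{m\in M}\,\langle m,p\rangle .
$$

Let $A(M,p)$ be the set of maximizers.

For $\alpha>0$ and $\beta\in\mathbb R$, let $\alpha M+\beta$ be the result of replacing every security $S$ in $M$ with $\alpha S+\beta$. Its value function is $\alpha\pi_M+\beta$. Let $\mathbf c$ denote the constant security $c$, enclosed in as many braces as the date requires. Its value function is the constant $c$.

Payments lie in a fixed nondegenerate compact interval, which we normalize to $[0,1]$. Let $\mathcal M_t^{[0,1]}$ consist of the members of $\mathcal M_t$ all of whose securities take values in $[0,1]$. Let $\xi$ be a Borel probability measure on $\mathcal M_1^{[0,1]}$. It has *full support* if every open ball of that space has positive probability.

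The protocol secretly draws a menu according to $\xi$. When the current menu is $M$ and the expert reports $q_t$, it replaces $M$ with a uniformly chosen member of $A(M,q_t)$. The security that remains after time $T$ is paid out. The expected payment from a time-$t$ menu is therefore given by $\Pi^{T+1}(x;S)=S(x)$ and

$$
\Pi^t(q_t,\dots,q_T,x;M)=\frac1{|A(M,q_t)|}\sum_{m\in A(M,q_t)}\Pi^{t+1}(q_{t+1},\dots,q_T,x;m). \tag{2}
$$

The payoff rule of the protocol is

$$
\Pi(q_1,\dots,q_T,x)=\int\Pi^1(q_1,\dots,q_T,x;M)\,\mathrm d\xi(M). \tag{3}
$$

Two lemmas, proved in Appendix A, justify the integrals above.

**Lemma 1.** *Every $\pi_M$ is continuous, and $\|\pi_M-\pi_N\|_\infty\le d(M,N)$ for all $M,N\in\mathcal M_t$.*

**Lemma 2.** *Every $\Pi^t$ is jointly measurable in the reports, the outcome, and $M\in\mathcal M_t^{[0,1]}$.*

### 4.2 Strategyproofness

**Theorem 1** (Chambers and Lambert, 2014, Theorem 1). *Let $T$ be finite and $\mathcal X$ compact metrizable. If $\xi$ has full support, then the payoff rule (3) is strategyproof. Specifically, for every information structure in the sense of Definition 1, every strategy $f$, and every $(t,\omega)$,*

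$$
V_t^\omega(f_1,\dots,f_{t-1},p_t,\dots,p_T)\ \ge\ V_t^\omega(f), \tag{4}
$$

*and the inequality is strict if $f_t(\omega)\ne p_t(\omega)$.*

The weak inequality makes truth-telling optimal everywhere, and the strict one excludes every other current report. It is therefore enough to prove these two inequalities.

The idea is that a lie costs at least the amount by which the current menu's value fails to be linear between the truth and the report. For $p,q\in\Theta_t$ and $N\in\mathcal M_t$, define

$$
J(N;p,q)=\pi_N(p)+\pi_N(q)-2\pi_N\big(\tfrac{p+q}2\big).
$$

This gap is nonnegative, since $\pi_N$ is a maximum of linear functions. When $p\neq q$, we show that it is positive on a ball of menus, which the protocol reaches with positive probability.

*Proof of Theorem 1.* We first bound the payoff from a fixed menu.

**Lemma 3.** *Let $f$ be a strategy, $t\le T$, and $N\in\mathcal M_t^{[0,1]}$. Write $p=p_t(\omega)$ and $q=f_t(\omega)$. Then*

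$$
\mathsf E_t^\omega\,\Pi^t(f_t,\dots,f_T,X;N)\le\pi_N(p)-J(N;p,q). \tag{5}
$$

*If $f_s=p_s$ for all $s\ge t$, the left side equals $\pi_N(p)$.*

*Proof.* We use backward induction on $t$. For each $m\in N$,

$$
\mathsf E_t^\omega\,\Pi^{t+1}(f_{t+1},\dots,f_T,X;m)\le\mathsf E_t^\omega\,\pi_m(p_{t+1})=\langle m,p\rangle, \tag{6}
$$

with equality if all later reports are truthful. For $t=T$ this is an identity. For $t<T$ it follows from iterated expectations, the induction hypothesis, and $J\ge0$.

By (1), $f_t=q$ with $\mathsf P_t^\omega$-probability one. So the left side of (5) is the average of the left side of (6) over $m\in A(N,q)$. Each such $m$ has $\langle m,q\rangle=\pi_N(q)$, whence

$$
\langle m,p\rangle=2\big\langle m,\tfrac{p+q}2\big\rangle-\pi_N(q)\le2\pi_N\big(\tfrac{p+q}2\big)-\pi_N(q)=\pi_N(p)-J(N;p,q).
$$

If $q=p$, each such $m$ has $\langle m,p\rangle=\pi_N(p)$. ∎

Now fix $f$, $t$ and $\omega$. Let $p=p_t(\omega)$, $q=f_t(\omega)$, and $f^*=(f_1,\dots,f_{t-1},p_t,\dots,p_T)$. By Fubini's theorem,

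$$
V_t^\omega(f^*)-V_t^\omega(f)=\int D\,\mathrm d\xi,
\qquad\text{where } D(M)=\mathsf E_t^\omega\big[\Pi^1(f^*,X;M)-\Pi^1(f,X;M)\big].
$$

By (1), the reports made before time $t$ are $\mathsf P_t^\omega$-almost surely constant. Starting from $M$, they lead through (2) to a lottery over finitely many time-$t$ menus $N$, and this lottery is the same under $f$ and $f^*$. By Lemma 3, $D(M)$ is at least the mean of $J(N;p,q)$ under this lottery. Thus $D\ge0$, which proves (4).

Suppose that $q\ne p$. Lemma 4 below provides $m\in\mathcal M_{t+1}$ with $\langle m,p\rangle\ne\langle m,q\rangle$. Replacing $m$ with a suitable $\alpha m+\beta$, we may assume that $m\in\mathcal M_{t+1}^{[0,1]}$. Put $c=\langle m,\frac{p+q}2\rangle$ and $N^\circ=\{m,\mathbf c\}$. Then

$$
\delta:=J(N^\circ;p,q)=\tfrac12\,\big|\langle m,p\rangle-\langle m,q\rangle\big|>0 .
$$

Let $M^\circ\in\mathcal M_1^{[0,1]}$ be $N^\circ$ enclosed in $t-1$ further pairs of braces. The distance from a menu to a singleton $\{n\}$ is the largest distance from one of its members to $n$. Applying this $t-1$ times, every time-$t$ menu $N$ reachable from $M$ satisfies $d(N,N^\circ)\le d(M,M^\circ)$. Lemma 1 gives $J(N;p,q)\ge\delta-4\,d(N,N^\circ)$, and so

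$$
D(M)\ge\delta-4\,d(M,M^\circ).
$$

Hence $D>0$ on the open ball of radius $\delta/4$ around $M^\circ$. Since $\xi$ has full support, (4) is strict.

It remains to show that menu values identify beliefs.

**Lemma 4.** *Let $t\le T$ and $p,q\in\Theta_t$. If $\langle M,p\rangle=\langle M,q\rangle$ for every $M\in\mathcal M_{t+1}$, then $p=q$.*

*Proof.* For $t=T$, the hypothesis says that $p$ and $q$ give the same integral to every continuous function, so $p=q$. Let $t<T$, and assume the lemma for $t+1$. Choose a dense sequence $m_1,m_2,\dots$ in $\mathcal M_{t+2}$, and put

$$
Y_i(r)=\langle m_i,r\rangle,\qquad r\in\Theta_{t+1}.
$$

The map $Y=(Y_1,Y_2,\dots):\Theta_{t+1}\to\mathbb R^{\mathbb N}$ is continuous. It is also one-to-one: by density and Lemma 1, $Y(r)$ determines $\langle m,r\rangle$ for every $m\in\mathcal M_{t+2}$, and these numbers determine $r$ by the induction hypothesis.

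Fix real numbers $a_1,\dots,a_n$, and let $Z=\max_{i\le n}(Y_i-a_i)$. The menu

$$
M(c)=\{\mathbf c,\ m_1-a_1,\dots,m_n-a_n\}\in\mathcal M_{t+1}
$$

has value function $\max\{c,Z\}$. As $c\downarrow0$, the quotient $(\max\{c,Z\}-\max\{0,Z\})/c$ stays in $[0,1]$ and converges pointwise to $\mathbb 1_{\{Z\le0\}}$. By bounded convergence,

$$
p(Y_1\le a_1,\dots,Y_n\le a_n)=\lim_{c\downarrow0}\frac{\langle M(c),p\rangle-\langle M(0),p\rangle}{c}. \tag{7}
$$

The same formula holds for $q$, and the right sides agree by hypothesis. So $Y$ has the same law under $p$ and $q$. For every closed $F\subseteq\Theta_{t+1}$, the image $Y(F)$ is compact, hence Borel, and injectivity gives

$$
p(F)=p\big(Y\in Y(F)\big)=q\big(Y\in Y(F)\big)=q(F).
$$

Therefore $p=q$. ∎

The proof of Theorem 1 is complete. ∎

## 5 Related literature

The theorem, the model and the protocol are due to Chambers and Lambert, who build on the random choice of decision problems in Allais (1953) and Becker, DeGroot and Marschak (1964). We keep the outline of their proof. They too separate beliefs by backward induction, set a separating menu against a midpoint constant, enclose that pair in singletons, and appeal to full support. The link between convex value functions and the cost of misreporting, used in Lemma 3, is classical (Savage, 1971).

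The table shows what changes. It compares our proof with the 2014 manuscript, whose lemma numbers it uses. The seminar slides present the same Stone–Weierstrass argument more compactly. We have not compared our proof with the text of the journal version, and we know of no proof of the general theorem by other authors.

| Step | Chambers and Lambert (2014) | This paper |
|---|---|---|
| Menus separate beliefs | Sums of nested menus, linear span of value functions, closure under maxima, Stone–Weierstrass (Lemmas 5–7) | Formula (7) and uniqueness from distribution functions |
| Continuity of values | Berge's maximum theorem, support functions on a dual ball (Lemma 2) | A Lipschitz bound |
| Measurability of payoffs | Measurable selection, Castaing representation (Lemma 3) | Counting the members of a menu |

For $T=2$ and finitely many outcomes, Chambers and Lambert (2014, Section 2 and Appendix A) have a more direct argument, which is the closest precursor of ours. They recover one-dimensional distribution functions from option values, and then apply the Cramér–Wold theorem. That route needs linear combinations of the alternatives, which are readily available for securities but call for an algebra of menus at higher orders. Formula (7) gives joint distributions at once, and so applies unchanged at every order.

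The identity behind (7) appears in several literatures. For $n=1$, it is the recovery of a distribution from option prices (Breeden and Litzenberger, 1978). In discrete choice, derivatives of expected maximum utility are choice probabilities (Williams, 1977; Daly and Zachary, 1978); Sørensen and Fosgerau (2020) treat general distributions. Falk and Stupfler (2017, Lemma 1.1 and Proposition 2.15 of the arXiv version) show that $\mathsf E\max\{1,x_1Z_1,\dots,x_nZ_n\}$, as a function of $x$, determines the law of a nonnegative integrable vector $Z$. They invert it by a right derivative, and (7) is the additive form of their formula.

In decision theory, identification from preferences over menus is studied by Dekel, Lipman and Rustichini (2001), by Takeoka (2007) for menus of menus, and by Dillenberger et al. (2014) for distributions over posteriors. Lu (2016) relates the value of a menu to the probability that it is chosen over a constant test act. Our cash option plays the role of his test act.

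## 6 Conclusion

An expert's valuations of finite menus reveal the joint distribution of his next-period valuations. Applied once per period, this observation identifies his whole probability tree, and a convexity inequality turns identification into strict incentives. This proves the Chambers–Lambert strategyproofness theorem for every finite horizon, every compact metrizable outcome space, and every full-support menu distribution. Their approximation theorem and continuous-time extension are separate results, which we have not revisited.

## References

C.D. Aliprantis and K.C. Border. *Infinite Dimensional Analysis: A Hitchhiker's Guide*. Springer, third edition, 2006.

M. Allais. Le comportement de l'homme rationnel devant le risque: Critique des postulats et axiomes de l'école américaine. *Econometrica*, 21(4):503–546, 1953.

G.M. Becker, M.H. DeGroot, and J. Marschak. Measuring utility by a single-response sequential method. *Behavioral Science*, 9(3):226–232, 1964.

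P. Billingsley. *Probability and Measure*. Wiley, anniversary edition, 2012.

D.T. Breeden and R.H. Litzenberger. Prices of state-contingent claims implicit in option prices. *Journal of Business*, 51(4):621–651, 1978.

C.P. Chambers and N.S. Lambert. Dynamically eliciting unobservable information. Working paper, February 6, 2014.

C.P. Chambers and N.S. Lambert. Dynamic belief elicitation. *Econometrica*, 89(1):375–414, 2021.

C.P. Chambers and N.S. Lambert. Dynamic belief elicitation. Slides, Yale University Economic Theory Seminar, n.d.

A. Daly and S. Zachary. Improved multiple choice models. In D. Hensher and Q. Dalvi, editors, *Determinants of Travel Choice*. Saxon House, 1978.

E. Dekel, B.L. Lipman, and A. Rustichini. Representing preferences with a unique subjective state space. *Econometrica*, 69(4):891–934, 2001.

D. Dillenberger, J.S. Lleras, P. Sadowski, and N. Takeoka. A theory of subjective learning. *Journal of Economic Theory*, 153:287–312, 2014.

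M. Falk and G. Stupfler. An offspring of multivariate extreme value theory: The max-characteristic function. *Journal of Multivariate Analysis*, 154:85–95, 2017. arXiv:1603.02575.

J. Lu. Random choice and private information. *Econometrica*, 84(6):1983–2027, 2016.

L.J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66(336):783–801, 1971.

J.R.-V. Sørensen and M. Fosgerau. How McFadden met Rockafellar and learnt to do more with less. Discussion Paper 20-01, Department of Economics, University of Copenhagen, 2020.

N. Takeoka. Subjective probability over a subjective decision tree. *Journal of Economic Theory*, 136(1):536–571, 2007.

H.C.W.L. Williams. On the formation of travel demand models and economic evaluation measures of user benefit. *Environment and Planning A*, 9(3):285–344, 1977.

## A Appendix: Continuity and measurability

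### A.1 Proof of Lemma 1

Both claims hold for securities. Assume them for $\mathcal M_{t+1}$, and let $M,N\in\mathcal M_t$. Each map $p\mapsto\langle m,p\rangle$ is weak-* continuous, so the finite maximum $\pi_M$ is continuous. Each $m\in M$ lies within $d(M,N)$ of some $n\in N$, so

$$
\langle m,p\rangle\le\langle n,p\rangle+d(M,N)\le\pi_N(p)+d(M,N).
$$

Maximize over $m$, and then exchange $M$ and $N$. ∎

### A.2 Proof of Lemma 2

All spaces involved are separable and metrizable, so product and Borel σ-algebras agree. The map $\Pi^{T+1}$ is continuous. Assume that $\Pi^{t+1}$ is measurable.

For open $B\subseteq\mathcal M_{t+1}^{[0,1]}$, the count $|M\cap B|$ is lower semicontinuous in $M$. To see this, place disjoint balls inside $B$ around the points of $M\cap B$; every menu close enough to $M$ meets each of them. Hence $M\mapsto|M\cap B|/|M|$ is measurable for open $B$, and by the π–λ theorem for all Borel $B$. The uniform distribution on $M$ is thus a probability kernel. Averaging a bounded, jointly measurable function over $m\in M$ therefore preserves joint measurability.

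By Lemma 1, $\langle m,q_t\rangle$ and $\pi_M(q_t)$ are jointly continuous in their arguments. So the indicator $\chi(m,M,q_t)$ of the equality $\langle m,q_t\rangle=\pi_M(q_t)$ is measurable. By (2), $\Pi^t$ is the average of $\chi\,\Pi^{t+1}$ over $m\in M$, divided by the average of $\chi$, which is positive. It is therefore measurable. ∎

## B Appendix: The role of Bayesian posteriors

This appendix is not used in the proof. It shows that neither half of (1) can be omitted. Take $\Omega=\mathcal X=\{0,1\}$, let $X$ be the identity, and let $\Pi$ be any payoff rule covered by Theorem 1. Write $\delta_x$ for the point mass at $x$. Applied to an expert who is sure of $x$, the theorem shows that $q_T=\delta_x$ is the unique maximizer of $\Pi(q_1,\dots,q_T,x)$, for any earlier reports.

*Omitting the first half.* Let $T=1$, let $\mathcal F_1$ contain all subsets, and let $\mathsf P_1^\omega=\delta_0$ in both states. The report made in state $1$ affects no value. The strategy $f_1(\omega)=\delta_\omega$ is then optimal in state $1$, although the expert's belief there is $\delta_0$.

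*Omitting the second half.* Let $T=2$, let $\mathcal F_1$ and $\mathcal F_2$ be trivial, and let $\mathsf P_1^\omega=\delta_0$ and $\mathsf P_2^\omega=\delta_1$. Optimality at time $1$ requires the second report to be $\delta_0$, while optimality at time $2$ requires it to be $\delta_1$. No strategy is optimal at both times.
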